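\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sU}{\mathsf{U}}

\title{The leading constant for rank and singularity\\ with quantum matrix-vector products over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Childs, Hung, and Li proved that testing the rank of a matrix over a fixed finite field $\F_q$ takes a linear number of quantum matrix-vector queries. We determine the leading constant. Let $\nu=\sqrt{1+4/q-1/q^2}$. Deciding with error $1/3$ whether an $n\times n$ matrix is singular takes $(1/\nu+o(1))n$ queries, and distinguishing rank $n$ from rank at most $n/2$ takes asymptotically half as many. In particular, the determinant over $\F_2$ has quantum query complexity $(2/\sqrt{11}+o(1))n\approx0.603n$. The best previous bounds were $n/8$ and $n$, and classical algorithms need $n-O(1)$ queries.
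\end{abstract}

\section{Introduction}

A matrix-vector query to $M\in\F_q^{m\times n}$ returns $Mx$ for a chosen vector $x$. Sun, Woodruff, Yang, and Zhang \cite{SWYZ19} studied the classical complexity of linear algebra in this model. Since $n$ queries reveal all of $M$, the basic question is how many of them can be saved.

Childs, Hung, and Li \cite{CHL21} showed that quantum algorithms need $\Omega(n)$ queries for the trace, the determinant, linear systems, and rank testing. Van Apeldoorn and Gribling \cite{vAG18} had earlier treated Simon's problem for linear functions, which asks whether a square matrix has nullity $0$ or $1$. The bounds for rank use the polynomial method in the form of Koiran, Nesme, and Portier \cite{KNP07}. The proofs give $n/8$ for Simon's problem and about $n/10$ for distinguishing rank $n$ from rank at most $n/2$. To our knowledge, no quantum algorithm for these problems was known to improve on the classical leading constant.

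Childs \cite{Chi26} and Augustino et al.\ \cite{ACF26} recently proved lower bounds over the reals, reaching $n/2$ for the determinant. Their method uses the fact that the acceptance probability after $t$ queries has Fourier frequencies of rank at most $2t$. This fact is vacuous once $t\ge n/2$.

\paragraph{Contributions.}
Fix a prime power $q$ and put
\[
\nu=\frac{\sqrt{q^2+4q-1}}{q},\qquad 1<\nu\le\frac{\sqrt{11}}2 .
\]
We show that one quantum query is worth $\nu$ units of rank.
\begin{itemize}
\item Distinguishing a random matrix of rank $r$ from one of any larger rank, with constant advantage, requires $r/\nu-O(r^{1/3}\log^{2/3}r)$ queries (Theorem~\ref{thm:lower}).
\item With $h/\nu+o(h)$ queries one can estimate $\min\{h,\rank M\}$ to within an additive constant that depends only on the error probability (Theorem~\ref{thm:estimate}).
\item With $n/\nu+o(n)$ queries one can decide whether an $n\times n$ matrix is singular, with error at most $2/7+o(1)$ (Theorem~\ref{thm:singular}).
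\end{itemize}
Table~\ref{tab:main} lists the consequences. Classically, distinguishing rank $r$ from a larger rank takes $r-O(1)$ queries: on a random matrix of rank at least $r$, the answers to $t$ independent queries are within $O(q^{t-r})$ of a uniformly random independent tuple. So there is a constant-factor quantum speedup over every fixed finite field, comparable in kind to van Dam's for oracle interrogation \cite{vD98}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|ll|l|}
\hline
Problem & Previous lower & Previous upper & This paper\\
\hline
Singularity; linear Simon's problem & $n/8$ & $n$ & $(1/\nu+o(1))n$\\
Rank $n$ versus rank $\le n/2$ & $n/10-O(1)$ & $n/2+1$ & $(1/(2\nu)+o(1))n$\\
Computing the rank, $q\ge4$ & $n/8$ & $n$ & $(1/\nu+o(1))n$\\
Determinant, $q=2$ & $n/8$ & $n$ & $(2/\sqrt{11}+o(1))n$\\
Determinant, $q>2$; linear systems & $\Omega(n)$ & $n$ & $\ge(1/\nu-o(1))n$\\
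\hline
\end{tabular}
\caption{Quantum query complexity with error $1/3$ for $n\times n$ matrices over a fixed field $\F_q$. Previous lower bounds are read off from the proofs in \cite{vAG18,CHL21}.}
\label{tab:main}
\end{table}

One round of Simon's algorithm \cite{Sim97} suggests why a saving is possible. It returns independent random vectors $u\in\im M$ and $v\in\im M^\top$. Restricting $M$ to $v^\perp$ and reducing modulo $u$ lowers the rank by two with probability about $1/q$, and by one otherwise. This consumes rank at rate $1+1/q$. Our algorithm runs such steps coherently, forwards and backwards, as a ballistic quantum walk \cite{ABNVW01} of speed $\nu$.

The lower bound purifies the input in the Fourier basis, following Zhandry \cite{Zha19}. It then uses an exponential potential, as in the multiplicative adversary method \cite{Spa08}, and a hybrid argument \cite{BBBV97}. The new point is that one three-dimensional reflection governs both the potential and the walk.

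\paragraph{Open questions.}
\begin{itemize}
\item What are the leading constants for linear systems, for the determinant when $q>2$, and for computing the rank exactly when $q\le3$?
\item Does singularity have the same constant for every fixed error probability? Our lower bound holds for all of them, but our singularity algorithm does not reach arbitrarily small error.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} gives background and analyzes the reflection. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} gives the algorithms.

\section{Preliminaries}\label{sec:prelim}

\subsection{The quantum query model}

Write $\F=\F_q$ and let $e$ be a nontrivial additive character of $\F$. Implicit constants depend only on $q$. We count queries and do not bound other operations.

A query is the unitary $\ket{x,z}\mapsto\ket{x,z+Mx}$. It is equivalent to the phase query $\ket{x,y}\mapsto e(y^\top Mx)\ket{x,y}$, and hence to a query to $M^\top$ \cite{CHL21}. Controlled and inverse queries also cost one query. So does a query to a map induced by $M$ on known subspaces or quotients: represent a coset by the uniform superposition over its elements.

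\subsection{Linear algebra over finite fields}

Put $[j]=(q^j-1)/(q-1)$ and $\eta_d=\prod_{i=1}^d(1-q^{-i})$, so that $\eta_\infty>1/4$. The space $\F^r$ has at most $4q^{k(r-k)}$ subspaces of codimension $k$. The M\"obius function of the subspace lattice equals $(-1)^kq^{\binom k2}$ on intervals of length $k$. For an $s\times s$ matrix $K$ of rank $D$, we use the Gauss sum \cite{LH12}
\begin{equation}\label{eq:gauss}
\sum_{g\in\GL_s}e(\operatorname{tr}gK)=(-1)^Dq^{\binom s2}\prod_{i=1}^{s-D}(q^i-1).
\end{equation}

A subspace $U$ together with a nonzero vector $z$ modulo $U$ carries the same information as the pair $(U^+,\alpha)$, where $U^+=U+\ip z$ and $\alpha$ is the functional on $U^+$ with kernel $U$ and $\alpha(z)=1$. We write $(U,z)\leftrightarrow(U^+,\alpha)$ for this relabeling.

\subsection{A three-level reflection}

On $\mathbb C^3$ with basis $\ket0,\ket1,\ket2$, define
\[
\sN=\operatorname{diag}(0,1,2),\qquad w=\tfrac1{\sqrt2}\bigl(1,-\sqrt{1-1/q},-\sqrt{1/q}\bigr)^\top,\qquad \sQ=I-2ww^\top .
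\]
The distribution $(w_i^2)$ on $\{0,1,2\}$ has mean $\mu=(1+1/q)/2<1$ and standard deviation $\sigma=\nu/2$.

\begin{lemma}\label{lem:three}
\textup{(a)} For $0\le\lambda\le1$, we have $\|\exp(\lambda\sN/2)\,\sQ\exp(-\lambda\sN/2)\|^2\le\exp(\nu\lambda+\lambda^3/3)$.

\textup{(b)} There is a real unit vector $f$ such that $\nu_i:=(\sQ f)_i^2-f_i^2$ satisfies $\nu_1,\nu_2>0$ and $\nu_1+2\nu_2=\nu$.
\end{lemma}

\begin{proof}
(a) The operator is $I-2w_+w_-^\top$, where $w_\pm=\exp(\pm\lambda\sN/2)w$. Assume $\lambda>0$. On the plane spanned by $w_\pm$ it has determinant $-1$ and squared Frobenius norm $4\|w_+\|^2\|w_-\|^2-2$. On the orthogonal complement it is the identity. Its norm is therefore $\exp\gamma$, where $\cosh\gamma=\|w_+\|\|w_-\|$.

Draw $i,i'$ independently from $(w_i^2)$. Since $\cosh u-1\le\frac{u^2}2(1+\frac{u^2}{10})$ for $|u|\le2$,
\[
\sinh^2\gamma=\mathbb E\cosh(\lambda(i-i'))-1\le\lambda^2\sigma^2(1+2\lambda^2/5).
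\]
Hence $2\gamma\le\nu\lambda(1+\lambda^2/5)\le\nu\lambda+\lambda^3/3$.

(b) The unit vector $w'=(\sN-\mu)w/\sigma$ is orthogonal to $w$. Take $f=(w-w')/\sqrt2$, so that $\sQ f=-(w+w')/\sqrt2$. Then $\nu_i=2w_i^2(i-\mu)/\sigma$, which is positive for $i=1,2$, and $\sum_ii\nu_i=2\sigma=\nu$.
\end{proof}

\section{The lower bound}\label{sec:lower}

In this section, we compare the behavior of an algorithm on random matrices of different ranks. We first use the distribution $\mathcal D_r$ of $M=B^\top A$, where $A\in\F^{r\times n}$ and $B\in\F^{r\times m}$ are uniform. Here $r\ge0$ is arbitrary.

\subsection{A common purification for all ranks}

Keep $(A,B)$ in uniform superposition in a hidden register, and use its Fourier basis $\ket{\hat A,\hat B}$. The initial state is $\ket{0,0}$. A phase query on $(x,y)$ multiplies by $e(Ax\cdot By)$. The hidden register therefore stays invariant under the action $(\hat A,\hat B)\mapsto(g\hat A,g^{-\top}\hat B)$ of $\GL_r$.

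The \emph{label} of $(\hat A,\hat B)$ is the triple $(W,U,K)$, where $W$ and $U$ are the row spaces of $\hat A$ and $\hat B$, and $K=\hat B^\top\hat A\in U\otimes W$. Define
\[
R(W,U,K)=\dim W+\dim U-\rank K .
\]
The orbits correspond exactly to the labels with $R\le r$. To see this, choose bases of $W$ and $U$ in which $K$ is an identity matrix padded with zeros. A pair with this label consists of two independent families in $\F^r$ with this matrix of inner products. Such families exist if and only if $R\le r$, and they then extend to dual bases of $\F^r$. Any two pairs of dual bases are related by $\GL_r$.

Identify each normalized orbit sum with its label. For every $r$, the hidden register is then a subspace of one space $\mathcal H$, whose orthonormal basis consists of all labels. Let $O_r$ be the action of the query $(x,y)$ on $\mathcal H$, extended by the identity on labels with $R>r$. We regard $R$ as a diagonal operator on $\mathcal H$.

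\begin{lemma}\label{lem:limit}
For each $(x,y)$ there is a unitary $O_\infty$ on $\mathcal H$ such that, for $0\le\lambda\le1/2$ and all $r\ge0$ and $\psi\in\mathcal H$,
\begin{align}
\|\exp(\lambda R/2)\,O_\infty\exp(-\lambda R/2)\|^2&\le\exp(\nu\lambda+\lambda^3/3),\label{eq:speed}\\
\|(O_r-O_\infty)\psi\|^2&=O\bigl(\ip{\psi,\exp(\lambda(R-r))\psi}\bigr).\label{eq:close}
\end{align}
\end{lemma}

\begin{proof}
If $x=0$ or $y=0$, take $O_\infty=I$. Otherwise change coordinates so that $x$ and $y$ are the last basis vectors. Write $\hat A=(A',\alpha)$ and $\hat B=(B',\beta)$, where $\alpha,\beta$ are the last columns. The query changes only $(\alpha,\beta)$, so $O_r$ is block diagonal according to the label $\tau$ of $(A',B')$.

\emph{The blocks.} Fix $\tau$, put $X=r-R(\tau)$, and assume $X\ge2$. Choose a representative $(A',B')$ and a coordinate decomposition $\F^r=E_0\oplus E_1\oplus E_2\oplus E_3$ such that $A'$ has column space $E_0\oplus E_1$ and $B'$ has column space $E_0\oplus E_2$. Then $\dim E_3=X$, and the other dimensions depend only on $\tau$. The block consists of the functions of $(\alpha,\beta)$ that depend only on the label of $(\hat A,\hat B)$. That label records
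\begin{itemize}
\item the components $\alpha_0,\alpha_2,\beta_0,\beta_1$ and the inner product $\alpha\cdot\beta$;
\item whether $(\alpha_2,\alpha_3)=0$, and if so, $\alpha_1$;
\item whether $(\beta_1,\beta_3)=0$, and if so, $\beta_2$.
\end{itemize}
The increment $R-R(\tau)$ lies in $\{0,1\}$ unless $\alpha_2=\beta_1=0$. In that case it equals
\begin{equation}\label{eq:increment}
\one[\alpha_3\ne0]+\one[\beta_3\ne0]-\one[\alpha_3\cdot\beta_3\ne0].
\end{equation}
The query acts as $C_0\otimes C_1\otimes C_2\otimes C_3$, where $C_i$ is the Fourier conjugate of multiplication by $e(a\cdot b)$ on $E_i\times E_i$.

\emph{The last factor.} All functions in the block are invariant under $\GL(E_3)$. This group has $q+3$ orbits on $(\alpha_3,\beta_3)$. Three of them have a zero component, and the others are indexed by $\theta=\alpha_3\cdot\beta_3$. Their normalized sums identify the invariant functions with $\mathbb C^{q+3}$. Let $\ket\theta$ denote the basis vector indexed by $\theta$.

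Consider the functions
\[
\phi_0=\one[\alpha_3=\beta_3=0],\qquad \phi_c=q^{-X}e(-\alpha_3\cdot\beta_3/c)\quad(c\in\F^*),\qquad \phi_\infty=q^{-X}.
\]
For $c\in\F$, the function $\phi_c$ is the Fourier transform of $q^{-X}e(c\,a\cdot b)$, so $C_3\phi_c=\phi_{c+1}$. Also, $C_3$ fixes $\phi_\infty$ and the normalized indicators of $\{\alpha_3=0\}$ and $\{\beta_3=0\}$. As $X\to\infty$, these $q+3$ vectors converge to an orthonormal basis at rate $O(q^{-X/2})$. For $c\ne0$, including $c=\infty$, the limit of $\phi_c$ is $q^{-1/2}\sum_\theta e(-\theta/c)\ket\theta$. Thus $C_3$ converges at the same rate to a permutation of this basis.

\emph{The limit.} Let $J_X$ be the isometry that embeds the labels of the block in the tensor product of the first three factors with $\mathbb C^{q+3}$. Consider a uniformly random $(\alpha,\beta)$ with a given label.

If $\alpha_2=\beta_1=0$, then $(\alpha_3,\beta_3)$ lies in a single orbit. Otherwise it is uniform on a product of two sets, each equal to $\{0\}$, $E_3\setminus\{0\}$, or $E_3$. This is because the condition on $\alpha\cdot\beta$ is either automatic or a nontrivial linear condition on $(\alpha_1,\beta_2)$. In both cases, the distribution of the orbit of $(\alpha_3,\beta_3)$ converges at rate $O(q^{-X})$. Given that orbit, the distribution of the other components does not depend on $X$.

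Distinct labels have disjoint supports, so $J_X$ converges in operator norm at rate $O(q^{-X/2})$, uniformly in $\tau$. Hence $O_r=J_X^\dagger(C_0\otimes C_1\otimes C_2\otimes C_3)J_X$ converges on this block to a unitary $O_\infty$, with error $O(q^{-X/2})$. The same error bound is trivial when $X<2$. Since $R\ge R(\tau)$ and $\lambda<\ln q$, we have $\min\{1,q^{-X}\}\le\exp(\lambda(R-r))$. This proves \eqref{eq:close}.

\emph{The speed.} Let $\Pi$ be the projection that restricts to $\alpha_2=\beta_1=0$ and averages over $\alpha_1$ and $\beta_2$. It preserves the block, acts on labels independently of $X$, and commutes with $R$. Its range is fixed by $C_1\otimes C_2$, so it also commutes with the query. Every label of increment $2$ lies in its range. On the kernel of $\Pi$, the increment therefore takes only the values $0$ and $1$, and the left side of \eqref{eq:speed} is at most $\exp\lambda$ there.

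On the range of $\Pi$, the query is $C_0\otimes C_3$, and the increment \eqref{eq:increment} acts only on the second factor. In the limit, the increment is $0$ on $\phi_0$, is $2$ on $\ket{\theta=0}=q^{-1/2}\sum_{c\ne0}\phi_c$, and is $1$ on the orthogonal complement of these two vectors. The permutation $c\mapsto c+1$ is the transposition of $0$ and $-1$, followed by a permutation fixing $0$. The latter commutes with the increment. The transposition is the reflection along $(\phi_0-\phi_{-1})/\sqrt2$, whose components of increment $0,1,2$ have squared norms $w_0^2,w_1^2,w_2^2$. It acts as $\sQ$ on the span of these components and as the identity elsewhere. Lemma~\ref{lem:three}(a) gives \eqref{eq:speed}.
\end{proof}

\subsection{Matrices of prescribed rank}

\begin{theorem}\label{thm:lower}
Let $p_r$ be the acceptance probability of a $t$-query quantum algorithm on a uniformly random $m\times n$ matrix of rank $r$. If $r\le r'\le\min\{m,n\}$ and $\Delta:=r-\nu t>0$, then
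\[
|p_r-p_{r'}|=O\Bigl(t\exp\Bigl(-\frac{\Delta^{3/2}}{5\sqrt r}\Bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\pi_\rho$ be the acceptance probability under $\mathcal D_\rho$, and let $\pi_\infty$ be the acceptance probability when queries act as $O_\infty$. The hidden register starts at $R=0$, and operations between queries commute with $R$. By \eqref{eq:speed}, after $j$ queries to $O_\infty$ the expectation of $\exp(\lambda R)$ is at most $\exp(j(\nu\lambda+\lambda^3/3))$. Replacing the queries one at a time and using \eqref{eq:close} gives, for every $\rho\ge0$,
\begin{equation}\label{eq:hybrid}
|\pi_\rho-\pi_\infty|=O\bigl(t\exp(\lambda(\nu t-\rho)/2+\lambda^3t/6)\bigr).
\end{equation}

The uniform distribution on matrices of rank $r$ is $\mathcal D_r$ conditioned on $A$ and $B$ having rank $r$. This event has probability at least $1/16$. By M\"obius inversion,
\[
\one[\rank A=r]=\sum_{L\subseteq\F^r}(-1)^kq^{\binom k2}\one[\im A\subseteq L],\qquad k=\operatorname{codim}L,
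\]
and likewise for $B$. Conditioning on $\im A\subseteq L$ and $\im B\subseteq L'$, with codimensions $k$ and $k'$, gives $\mathcal D_\rho$. Here $\rho\ge r-k-k'$ is the rank of the inner product on $L\times L'$. The terms of codimension $k$ in the expansion for $A$ have total absolute expectation at most $4q^{k(r-k)+\binom k2-kn}\le4q^{-k^2/2}$, and similarly for $B$. Therefore
\[
|p_r-\pi_\infty|=O\Bigl(\sum_{k,k'\ge0}q^{-(k^2+k'^2)/2}\max_{\rho\ge r-k-k'}|\pi_\rho-\pi_\infty|\Bigr)
=O\bigl(t\exp(-\lambda\Delta/2+\lambda^3t/6)\bigr),
\]
where the last step uses \eqref{eq:hybrid}. The same bound holds for $r'$. Taking $\lambda=\frac12\sqrt{\Delta/r}$ and using $t\le r$ proves the theorem.
\end{proof}

\begin{corollary}\label{cor:lower}
Deciding singularity, computing the determinant, and solving an invertible linear system each require $n/\nu-O(n^{1/3}\log^{2/3}n)$ queries for $n\times n$ matrices, with error $1/3$.
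\end{corollary}

\begin{proof}
The first two tasks distinguish ranks $n-1$ and $n$. For the third, run the solver on a uniformly random right-hand side and check its answer with one query. The check succeeds with probability at least $2/3$ at rank $n$, and at most $q^{-2}\le1/4$ at rank $n-2$.
\end{proof}

\section{Algorithms for rank and singularity}\label{sec:upper}

In this section, we show that the speed $\nu$ is attained. We construct states on which a query acts as $\sQ$, move a wave packet through these states, and then read off the rank. Throughout, $M\colon\X\to\Y$ is a linear map of rank $r$.

\subsection{Records and frames}

The formula $\ip{M^\top y,Mx}=y^\top Mx$ defines a nondegenerate pairing between $\im M^\top$ and $\im M$. An \emph{$s$-frame} is a pair of $s$-dimensional subspaces $V\subseteq\im M^\top$ and $U\subseteq\im M$. Its \emph{type} $D$ is the rank of the pairing on $V\times U$. The \emph{reduced map} $\bar M\colon V^\perp\to\Y/U$ has rank $r-2s+D$.

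A \emph{record} is a pair $(x,u)$ with $u=\kappa Mx\ne0$ and $\kappa\in\F^*$. Its weight is $e(-\kappa)$. It induces a map $\X/\ip x\to\Y/\ip u$ of rank $r-1$ with the same nullity as $M$.

Let $\ket{a,s,D}$ be the normalized sum over all sequences of $a$ records followed by an $s$-frame of type $D$. Each item refers to the map induced by the preceding records, and each term carries the product of the weights. The \emph{position} $(a,s)$ can be read from the registers, whereas $D$ depends on $M$. The \emph{progress} is $R=a+2s$, and the reduced map has rank
\begin{equation}\label{eq:X}
X=r+D-R\ge0 .
\end{equation}

Append registers $x\in V^\perp$ and $z\in\Y/U$. In this subsection, $M,\X,\Y$ now refer to the map induced by the records. Define unit vectors $\xi_0,\dots,\xi_4$ by multiplying each term of $\ket{a,s,D}$ by the following amplitudes and normalizing:
\[
\begin{array}{lll}
\xi_0: & 1 & \text{on } z=0,\\
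\xi_1: & \one[\bar Mx=z]-\frac1q\one[\bar Mx\in\ip z] & \text{on } 0\ne z\in\im\bar M,\\
\xi_2: & \one[\bar Mx\in\ip z]-q^{1-X} & \text{on } 0\ne z\in\im\bar M,\\
\xi_3: & \one[\bar Mx=0]-q^{-X} & \text{on } z=0,\\
\xi_4: & 1 & \text{on } 0\ne z\in\im\bar M.
\end{array}
\]
These vectors are orthogonal. When $X\le1$, we omit those that vanish.

\begin{lemma}\label{lem:star}
The one-query operation $z\mapsto\bar Mx-z$ preserves the span of $\xi_0,\dots,\xi_4$. For $X\ge2$, it acts on $\xi_0,\xi_1,\xi_2$ as $\sQ$, up to error $O(q^{-X/2})$.
\end{lemma}

\begin{proof}
Partition the pairs $(\bar Mx,z)\in(\im\bar M)^2$ into five classes: $z=0\ne\bar Mx$; $z=\bar Mx\ne0$; $z\ne0$ with $\bar Mx\in\ip z\setminus\{z\}$; both zero; and linearly independent. Their indicators have the same span as the $\xi_i$. The operation exchanges the first two classes and preserves the others. Up to error $O(q^{-X/2})$, the first three normalized indicators are
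\[
\xi_0,\qquad\sqrt{1-1/q}\,\xi_1+\sqrt{1/q}\,\xi_2,\qquad-\sqrt{1/q}\,\xi_1+\sqrt{1-1/q}\,\xi_2 .
\]
Exchanging the first two of these vectors and fixing the third is exactly $\sQ$.
\end{proof}

The next lemma identifies $\xi_1$ and $\xi_2$ with states at neighboring positions. It uses a \emph{role} register with values $0,1,2,\bot$.

\begin{lemma}\label{lem:decode}
There is an isometry, independent of $M$, that maps
\[
\xi_0\mapsto\ket{a,s,D}\ket0,\qquad\xi_1\mapsto\ket{a+1,s,D}\ket1,\qquad\xi_2\mapsto\ket{a,s+1,D}\ket2,
\]
and maps $\xi_3,\xi_4$ to vectors with role $\bot$. Each statement holds up to error $O(q^{-(s-D)/2})$, for every $X\ge0$ for which the vector is defined.
\end{lemma}

\begin{proof}
Perform the following steps coherently.
\begin{enumerate}
\item If $z=0$, Fourier transform $x\in V^\perp$ to $v\in\X^*/V$. If $v=0$, keep $(V,U)$ and assign role $0$.
\item If $z\ne0$, relabel $(U,z)\leftrightarrow(U^+,\alpha)$. Regard $\alpha$ as an element of the full dual of $U^+$ and Fourier transform it to $u\in U^+$. If $u\ne0$ and $x\ne0$, append $(x,u)$ to the records, keep $(V,U^+/\ip u)$, and assign role $1$.
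\item If step 2 gives $u=0$, Fourier transform $x$ to $v$. If $v\ne0$, relabel $(V,v)\leftrightarrow(V^+,\beta)$ and Fourier transform $\beta$ to $v'\in V^+$. If $v'=0$, keep $(V^+,U^+)$ and assign role $2$.
\end{enumerate}
In all other cases, keep all data and assign role $\bot$. The claims for $\xi_0$ and $\xi_3$ are immediate.

For the other vectors, put $L=U^+\cap MV^\perp$. The triples $(V,U^+,\alpha)$ that occur are exactly those for which $V\subseteq\im M^\top$, $U^+\subseteq\im M$, the pairing on $V\times U^+$ has rank $D$, and $\alpha|_L\ne0$. As $\dim L=s+1-D$, only a fraction $q^{-(s+1-D)}$ of all functionals $\alpha$ is missing. Moreover, $\bar Mx\in\ip z$ if and only if $Mx\in L$, and then $\bar Mx=\alpha(Mx)z$.

The amplitude of $\xi_1$ is thus
\[
\one[Mx\in L]\cdot\frac1q\sum_{\kappa\ne0}e\bigl(\kappa(\alpha(Mx)-1)\bigr).
\]
Extend this formula to the missing $\alpha$, and delete the terms with $Mx=0$. Each change has relative norm $O(q^{-(s-D)/2})$. The Fourier transform then gives $u=\kappa Mx$ with weight $e(-\kappa)$. The pairs $(V,U^+/\ip u)$ range over all $s$-frames of type $D$ for the map induced by $(x,u)$. This is $\ket{a+1,s,D}$.

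The amplitudes of $\xi_2$ and $\xi_4$ do not depend on $\alpha$, so $u=0$ up to the same error. For $\xi_4$ we then get $v=0$, and hence role $\bot$. For $\xi_2$, the vector $v$ is uniform on the nonzero elements of $(V+P)/V$, where $P=\{v\in\im M^\top:\ip{v,U^+}=0\}$. The resulting triples $(V^+,U^+,\beta)$ consist of all $(s+1)$-frames of type $D$, with all $\beta$ that are nonzero on $V^+\cap P$. This intersection has dimension $s+1-D$. So $v'=0$ up to the stated error, and we obtain $\ket{a,s+1,D}$.
\end{proof}

\subsection{The walk}

Extend the isometry of Lemma~\ref{lem:decode} to a unitary on larger registers. A \emph{basic step} applies its inverse, then the operation of Lemma~\ref{lem:star}, and then the unitary itself. It uses one query.

Put $\mathbf e_0=(0,0)$, $\mathbf e_1=(1,0)$, and $\mathbf e_2=(0,1)$. On positions $y$ and roles $i\in\{0,1,2\}$, define $\sS\ket{y,i}=\ket{y+\mathbf e_i,i}$. When $a\ge1$ and both $s-D$ and $X$ are large, the basic step acts as $\sS\sQ\sS^{-1}$, independently of $D$.

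The vector $\sQ\ket0$ has known nonzero overlaps with $\ket1$ and $\ket2$. By exact amplitude amplification \cite{BHMT02}, $O(1)$ basic steps and role-dependent phases take role $0$ to either of these roles. After resetting the role, this moves the position by $\mathbf e_1$ or $\mathbf e_2$. We call this a \emph{move}.

To travel at full speed, we follow each basic step by the unitary $(2ff^\top-I)\sQ$ on the role, with $f$ from Lemma~\ref{lem:three}(b). The resulting walk on $\mathbb Z^2$ is
\[
\sW=(2ff^\top-I)\,\sQ\,\sS\sQ\sS^{-1}.
\]

\begin{lemma}\label{lem:walk}
Let $\psi_0=\varphi\otimes f$, where $\varphi$ is the uniform superposition on $\{0,\dots,\ell-1\}^2$. Let $Y_1,Y_2$ be the position operators. For even $T$ and $j=1,2$,
\[
\|(Y_j-\nu_jT)\sW^T\psi_0\|=O(\ell+T/\sqrt\ell).
\]
\end{lemma}

\begin{proof}
Put $\psi_t=\sW^t\psi_0$ and $\delta=\ell^{-1/2}$. The two unit translations commute with $\sW$, so each changes $\psi_t$ by $O(\delta)$. A fixed Laurent polynomial in the translations, with matrix coefficients, can therefore be replaced on $\psi_t$ by its value at the identity translation, with error $O(\delta)$. For $\sW$, this value is $\sW_0=2ff^\top-I$.

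Since $\|(\sW-I)\psi_t\|=\|(\sW-I)\psi_0\|=O(\delta)$, we get $\|(\sW_0-I)\psi_t\|=O(\delta)$. Thus every $\psi_t$ is within $O(\delta)$ of a vector with role state $f$.

Let $P_j$ project onto role $j$, and put $G=\sQ P_j\sQ-P_j$. Then $\sW^\dagger Y_j\sW-Y_j=\sS G\sS^{-1}$ and $\ip{f,Gf}=\nu_j$. The operator $(\sW^\dagger)^2Y_j\sW^2-Y_j$ is therefore a Laurent polynomial with value $G+\sW_0G\sW_0$ at the identity, and
\[
(G+\sW_0G\sW_0)f=(I+\sW_0)Gf=2\nu_jf .
\]
It follows that $\|(Y_j-\nu_jt)\psi_t\|$ grows by $O(\delta)$ every two steps. Its initial value is at most $\ell$.
\end{proof}

\subsection{Preparing the initial state}

For $j\in\{0,1\}$, let $\Phi_s^j$ be the uniform superposition over pairs $(W,U)$ of $s$-dimensional subspaces with $MW\subseteq U\subseteq\im M$ and $\dim(W\cap\ker M)=j$. Thus $\Phi_s^0\propto\sum_W\ket{W,MW}$, summed over those $W$ on which $M$ is injective. The state $\Phi_0^0$ does not depend on $M$.

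\begin{lemma}\label{lem:raise}
A two-query unitary maps $\Phi_s^j$ to $\Phi_{s+1}^j$, up to error $O(q^{(s-r)/2}+jq^{-s/2})$.
\end{lemma}

\begin{proof}
Append a uniform $x\in\X/W$ and compute $z=Mx\bmod U$. This is zero with probability $q^{s-r}$. Otherwise relabel $(W,x)\leftrightarrow(W^+,\beta)$ and $(U,z)\leftrightarrow(U^+,\alpha)$. Then $\beta=\alpha\circ M|_{W^+}$, so a query to $M^\top$ erases $\beta$.

We obtain all pairs $(W^+,U^+)$ of $\Phi_{s+1}^j$, each with all $\alpha$ that are nonzero on $MW^+$. These are all the nonzero $\alpha$ if $j=0$, and all but a fraction $O(q^{-s})$ of them if $j=1$. Finally, unprepare the uniform superposition over nonzero $\alpha$.
\end{proof}

Define $c_D=(-1)^D\sqrt{q^{-D}\eta_\infty/\eta_D}$. Induction on $d$ gives $\sum_{D\le d}c_D^2=\eta_\infty/\eta_d\ge1-q^{-d}$.

\begin{lemma}\label{lem:fourier}
For $2s\le r$, a unitary independent of $M$ maps $\Phi_s^0$ to $\sum_{D\le s}c_D\ket{0,s,D}$, up to error $O(q^{-s/2}+q^{(2s-r)/2})$.
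\end{lemma}

\begin{proof}
Replace $W$ by the uniform superposition over its ordered bases, and Fourier transform over $\X^s$. Fix $U$ and a basis $u_1,\dots,u_s$ of $U$. The amplitude of $(v_1,\dots,v_s)$ vanishes unless every $v_i$ lies in $\im M^\top$. In that case it is proportional to \eqref{eq:gauss} with $K=(\ip{v_i,u_l})_{i,l}$.

There are $|\GL_s|^2/(|\GL_D||\GL_{s-D}|^2q^{2D(s-D)})$ matrices $K$ of rank $D$, and $|\GL_d|=q^{d^2}\eta_d$. The squares of \eqref{eq:gauss} sum to $q^{s^2}|\GL_s|$ by Parseval's identity. Multiplying out shows that rank $D$ has probability $q^{-D}\eta_s/\eta_D=c_D^2(1+O(q^{-s}))$.

Given $K$, the $v_i$ are uniform in cosets of a space of dimension $r-s$. They are therefore dependent with probability at most $q^{2s-r}$. On independent tuples, the amplitude depends only on $D$ and has sign $(-1)^D$. We can thus replace the uniform superposition over the bases of each subspace $V$ by $\ket V$.
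\end{proof}

\subsection{Estimating the rank}

\begin{theorem}\label{thm:estimate}
For every positive integer $h$, there is a quantum algorithm that makes $h/\nu+O(h^{0.9})$ queries and outputs an integer $\rho$ with the following property. For every matrix $M$ and every integer $d\ge0$,
\[
\Pr\bigl[\min\{h,\rank M\}\le\rho\le\rank M+d\bigr]\ge\prod_{i>d}(1-q^{-i})-o(1),
\]
where $o(1)$ tends to zero as $h\to\infty$, uniformly in $M$ and $d$.
\end{theorem}

\begin{proof}
Assume $h$ is large. Let $T=2\lceil h^{0.9}/2\rceil$ and $\ell=\lceil h^{0.6}\rceil$.

A \emph{phase} starts at a known position. It first prepares the state $\psi_0$ of Lemma~\ref{lem:walk} relative to that position. To do so, it puts a counter in the state $\varphi$, makes $O(\ell)$ controlled moves, subtracts the displacement from the counter, and sets the role to $f$. It then takes $T$ walk steps and measures the position, role, and counter. After every basic step it checks for role $\bot$ and, on finding it, undoes the decoding and stops. The phase \emph{succeeds} if $\bot$ is never found and the displacement is within $h^{0.7}$ of $(\nu_1T,\nu_2T)$ in both coordinates.

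The algorithm is as follows.
\begin{enumerate}
\item Query $20T$ random vectors. If the answers span a space of dimension less than $19T$, output that dimension.
\item Use Lemmas~\ref{lem:raise} and~\ref{lem:fourier}, followed by $3T$ moves, to prepare $\sum_{D\le T}c_D\ket{3T,3T,D}$.
\item Run phases until one fails or until $R\ge h$ after a successful phase. In the latter case, output $h$.
\item If a phase fails, measure the records and the frame. Query the reduced map on $9T$ random vectors, and let $X'$ be the rank of the answers. Output $\min\{h,R+X'\}$.
\end{enumerate}
A successful phase uses $T+O(\ell)$ queries and increases $R$ by at least $\nu T-3h^{0.7}$. So there are $O(h^{0.1})$ phases, and the query bound follows.

Except with probability $O(q^{-T})$, step 1 either outputs $r$ or continues with $r\ge19T$. In the latter case, step 2 has error $q^{-\Omega(T)}$.

Successful phases increase both $a$ and $s$. Within a phase, each of them changes by at most $T+O(\ell)$, and $R$ changes by at most $3T$. Thus $a\ge T$ and $s-D\ge T/2$ throughout. By Lemmas~\ref{lem:star} and~\ref{lem:decode}, the computation stays within total error $q^{-\Omega(T)}$ of one supported on the states $\ket{a,s,D}$ and their vectors $\xi_i$, tensored with ancillas. That computation preserves $D$. This is true for every value of $X$. In particular, \eqref{eq:X} always holds, and at the end $D$ has distribution $(c_D^2)$, up to negligible error.

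Call a phase \emph{safe} if $r-R\ge4T$ at its start. Then $X\ge T$ throughout the phase, so it follows the ideal walk for every $D$, up to error $q^{-\Omega(T)}$. By Lemma~\ref{lem:walk} and Chebyshev's inequality, it fails with probability $O(h^{1.2}/h^{1.4})=O(h^{-0.2})$. With probability $1-O(h^{-0.1})$, no safe phase fails.

If an unsafe phase fails, then $X\le4T+T+3T=8T$. Hence $X'=X$ except with probability $O(q^{-T})$, and the output is $\min\{h,r+D\}$. If the algorithm instead reaches $R\ge h$, then \eqref{eq:X} gives $r+D\ge h$, so the output is again $\min\{h,r+D\}$. Finally, $D\le d$ with probability $\eta_\infty/\eta_d-o(1)$.
\end{proof}

\begin{corollary}
For each fixed $\epsilon\in(0,1/2)$ there is a constant $g_0$ with the following property. If $g\ge g_0$ and $r+g\le\min\{m,n\}$, then distinguishing rank at most $r$ from rank at least $r+g$, with error $\epsilon$, has query complexity $(1/\nu+o(1))r$ as $r\to\infty$.

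For $q\ge4$, computing the rank with error $1/3$ has query complexity $(1/\nu+o(1))\min\{m,n\}$.
\end{corollary}

\begin{proof}
Both lower bounds follow from Theorem~\ref{thm:lower}. For the first upper bound, choose $g_0$ with $\eta_\infty/\eta_{g_0-1}>1-\epsilon$, and apply Theorem~\ref{thm:estimate} with $h=r+g_0$. For the second, take $h=\min\{m,n\}$ and $d=0$, and note that $\eta_\infty>0.68$ when $q\ge4$.
\end{proof}

\subsection{Singularity}

Over small fields, the offset $D$ is too often nonzero to decide singularity with error $1/3$. We avoid measuring it by converting the state of the walk back to $\Phi_s^0$ and applying a different test.

\begin{lemma}\label{lem:test}
Let $M$ be an $n\times n$ matrix of nullity $k\le n/10$. Given $\Phi_s^0$ with $n/4\le s\le n/2$, there is a test using $O(n-2s+\sqrt n)$ queries that accepts with probability $1-o(1)$ if $k=0$, and with probability at most $2/5+o(1)$ if $k\ge1$.
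\end{lemma}

\begin{proof}
Let $\sU$ be the operator that sends each subspace of $\F^n$ to the sum of the subspaces containing it with dimension one larger. On subspaces of dimension $j$, counting gives
\[
\sU^\dagger\sU-\sU\sU^\dagger=([n-j]-[j])I .
\]
Apply this with $j=s+1$. For $s\ge n/2$, it shows that the nonzero eigenvalues of $\sU^\dagger\sU$ in dimension $s$ are at least $[s+1]-[n-s-1]\ge q^s$. So a unit vector $\xi$ in dimension $s$ has weight at most
\begin{equation}\label{eq:up}
q^{-s}\|\sU\xi\|^2
\end{equation}
outside $\ker\sU$.

The test has two parts. First, use Lemma~\ref{lem:raise} to raise $s$ to $\lceil n/2+\sqrt n\rceil$, and check that the $W$ register lies in $\ker\sU$. Second, run Lemma~\ref{lem:raise} backwards to lower $s$ to $\lfloor n/2-\sqrt n\rfloor$, and check that the $U$ register lies in $\ker\sU^\dagger$. The errors from that lemma are $q^{-\Omega(n)}$.

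Suppose $k=0$. Given $U$, the $W$ register is a basis state, for which $\|\sU\xi\|^2=[n-s]$. By \eqref{eq:up}, the first check rejects with probability at most $q^{n-2s}=o(1)$. Taking annihilators gives the same conclusion for the second check.

Suppose $k\ge1$, and consider the first check. Put $Z=\ker M$. Given $U$, the $W$ register is uniform over the complements of $Z$ in the $(s+k)$-dimensional space $H=M^{-1}U$. Let $Z_1$ be a hyperplane of $Z$. Applying $\sU^\dagger$ to the sum of the complements of $Z_1$ in $H$ gives $q^{k-1}\one[W\subseteq H,\ W\cap Z_1=0]$. Summing these indicators over $Z_1$ gives a vector $\zeta\perp\ker\sU$.

On subspaces $W\subseteq H$, the value of $\zeta$ is $[k]$ if $W\cap Z=0$, is $q^{k-1}$ if $\dim(W\cap Z)=1$, and is $0$ otherwise. The numbers of subspaces of the first two kinds are $q^{sk}$ and $[k][s]q^{(s-1)(k-1)}$. The squared overlap of our state with $\zeta/\|\zeta\|$ is therefore at least $(1+q^{k-1}/(q^k-1))^{-1}$. So the first check accepts with probability at most
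\[
\frac{q^{k-1}}{q^k+q^{k-1}-1}+o(1).
\]
This is at most $2/5+o(1)$ unless $q=2$ and $k=1$.

In the remaining case, $H$ has $2^s$ hyperplanes that are complements of $Z$, and $2^s-1$ that contain $Z$. Up to error $o(1)$, the vector $\Phi_s^0+\Phi_s^1$ is uniform on the hyperplanes of each $H$, so it is orthogonal to $\ker\sU$. Likewise, $\Phi_s^0-\Phi_s^1$ is close to a vector whose amplitudes sum to zero on the hyperplanes of each $H$. A unit vector $\xi$ of this kind has $\|\sU\xi\|^2=[n-s]-1$, so \eqref{eq:up} applies. The unnormalized state after acceptance is thus $(\Phi_s^0-\Phi_s^1)/2+o(1)$, and it keeps this form as $s$ is lowered.

In $\Phi_s^1$, given $W$, the $U$ register is uniform over $[n-s]$ of the $[n-s+1]$ subspaces of dimension $s$ that contain $MW$. The sum of all these subspaces is orthogonal to $\ker\sU^\dagger$. So $\Phi_s^1$ passes the second check with probability at most $1/2+o(1)$. The states $\Phi_s^0$ and $\Phi_s^1$ have disjoint supports in the $W$ register. The total acceptance probability is therefore at most $1/4+1/8+o(1)$, which is below $2/5$ for large $n$.
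\end{proof}

\begin{theorem}\label{thm:singular}
Whether an $n\times n$ matrix over $\F_q$ is singular can be decided with error at most $2/7+o(1)$ using $n/\nu+O(n^{0.95})$ queries. With error $1/3$, the query complexity is $(1/\nu+o(1))n$, even under the promise that the nullity is at most $1$. In particular, the determinant over $\F_2$ has query complexity $(2/\sqrt{11}+o(1))n$.
\end{theorem}

\begin{proof}
Choose an integer $\Lambda$ uniformly from $[n^{0.95},2n^{0.95}]$. Run the algorithm of Theorem~\ref{thm:estimate} with $h=n$, but stop as soon as $R\ge n-\Lambda$ after a successful phase. Answer ``singular'' if step 1 terminates the algorithm or if a phase fails.

Let $k$ be the nullity. If $k>\Lambda+T$, then \eqref{eq:X} and $D\le T$ prevent $R$ from reaching $n-\Lambda$, so we answer ``singular'' with probability $1-o(1)$. The event $\Lambda-4T<k\le\Lambda+T$ has probability $O(T/n^{0.95})=o(1)$.

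Suppose $k\le\Lambda-4T$. Then every phase is safe, and with probability $1-o(1)$ all of them succeed. The ideal walk does not depend on $D$, so the final state is within $o(1)$ of $\sum_{D\le T}c_D\ket{a,s,D}$. Here $s=\Omega(n)$, $r-R\ge T$, and $n-R\le\Lambda$.

Measure the records. The induced map is square of size $n'=n-a=\Omega(n)$ and has nullity $k=o(n')$. It satisfies $0\le n'-2s\le\Lambda$. Invert Lemma~\ref{lem:fourier} to obtain $\Phi_s^0$ for this map, and apply Lemma~\ref{lem:test} at a cost of $O(n^{0.95})$ queries. If the test accepts, answer ``invertible'' with probability $5/7$. In every other case, answer ``singular''.

The error is $2/7+o(1)$ on invertible inputs, and at most $\frac25\cdot\frac57+o(1)=2/7+o(1)$ on singular inputs. The matching lower bound is Theorem~\ref{thm:lower} with $r=n-1$ and $r'=n$. Over $\F_2$, the determinant is determined by singularity, and $\nu=\sqrt{11}/2$.
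\end{proof}

\end{document}
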